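\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,times}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hspace*{\fill}$\dashv$\par\medskip}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Cl}{Cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\title{Representation theorems for finite extended contact algebras in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine which finite extended contact algebras embed in the regular closed sets of the plane with internal connectedness preserved.
The criterion is combinatorial, and it puts the question in NP for algebras given by finite equivalence frames.
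It comes from a description of all the patterns in which the closures of finitely many disjoint connected open sets with dense union can meet on the sphere.
In every dimension at least three, the same embedding question is undecidable.
\end{abstract}

\section{Introduction}

In the tradition of de Laguna and Whitehead, space is described through regions and the relations between them.
Contact algebras are the usual algebraic form of this idea, and each of them embeds in the regular closed sets of a topological space~\cite{DV,DW}.
Contact does not determine whether the interior of a region is connected.
For this reason Ivanova~\cite{Ivanova} introduced extended contact algebras, whose ternary relation of covering defines internal connectedness, and she represented them in topological spaces.
Balbiani and Ivanova~\cite{BI} then showed that every finite extended contact algebra embeds in the algebra of a frame with two equivalence relations, in such a way that internal connectedness is preserved.
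A duality theory has since been developed in~\cite{GMZ}.

The spaces and frames in these theorems are built from the algebra itself.
We ask for the analog of the theorem of Balbiani and Ivanova in the space that motivates the subject: {\it which finite extended contact algebras embed in the regular closed sets of the plane with internal connectedness preserved?}
As far as we know, this question has not been considered.
Such an embedding divides the plane into connected countries, one for each atom, and the algebra constrains the sets of countries that meet at a point.
The difficulty is that borders may be wild.
The lakes of Wada~\cite{Yoneyama} give any number of countries with a single common border, and some algebras have planar representations but no polygonal one.
It is therefore not clear that a representable algebra has any finite certificate.

The closest positive results concern closed discs.
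Chen, Grigni and Papadimitriou~\cite{CGP} characterize the contact graphs of discs with disjoint interiors by planar witnesses of linear size.
Schaefer, Sedgwick and \v{S}tefankovi\v{c}~\cite{SSS} put the satisfiability of RCC8 constraints over discs in NP.
For arbitrary regular closed sets, Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev~\cite{KNPZ} show that the satisfiability of Boolean constraints with internal connectedness is sensitive to wild regions.
They prove that it is undecidable in the plane and NP-complete in higher dimensions.

We show that wild borders nevertheless have a finite description.
A {\it relief} is an ordered decomposition of the sphere into discs, which one may picture as a landscape with pits, slopes, passes and peaks.
Each disc is labeled with the set of pits that can be reached from it by going downhill.
We prove that a family of sets is the exact pattern of meetings of $n\geq2$ countries dividing the sphere iff, for some relief, it consists of labels and contains the labels of all pits, passes and peaks.
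Moreover, $2n^{3}$ discs suffice.
This characterizes the finite algebras representable in the plane and puts their recognition in NP.
In dimension at least three, a theorem of Walsh~\cite{Walsh} gives a different criterion, which is undecidable.
Thus the dimensions behave in the opposite way to what happens for the constraints just mentioned.

Section~\ref{s:algebras} translates the problem into one about divisions of a space, and Section~\ref{s:reliefs} defines reliefs.
Sections~\ref{s:realize} and~\ref{s:extract} pass from reliefs to divisions and back.
The representation theorems are in Sections~\ref{s:plane} and~\ref{s:higher}.
The claims stated inside proofs are proved in the Annex.

\section{Extended contact algebras and divisions}\label{s:algebras}

This section recalls the algebras and frames of~\cite{BI,Ivanova} and describes the embeddings that we are looking for.

\subsection{Extended contact algebras}

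The regular closed subsets of a topological space $X$ form a Boolean algebra $RC(X)$, with union as join and $A^{\star}=\Cl(X\setminus A)$ as complement.
We write $(A,B)\vdash_{X}D$ iff $A\cap B\subseteq D$, the intersection being set-theoretic.
We write $c^{\circ}_{X}(A)$ iff $\Int(A)$ is connected.

An {\it extended contact algebra} is a non-degenerate Boolean algebra $\cR$ with a ternary relation $\vdash_{\cR}$ satisfying
\begin{description}
\item[$(ECA_{1})$] $(a,b)\vdash_{\cR}f$ implies $(a\cup d,b\cup e)\vdash_{\cR}d\cup e\cup f$,
\item[$(ECA_{2})$] $(a,b)\vdash_{\cR}d$, $(a,b)\vdash_{\cR}e$ and $(d,e)\vdash_{\cR}f$ imply $(a,b)\vdash_{\cR}f$,
\item[$(ECA_{3})$] each of $a\leq f$ and $b\leq f$ implies $(a,b)\vdash_{\cR}f$,
\item[$(ECA_{4})$] $(a,b)\vdash_{\cR}f$ implies $a\cap b\leq f$,
\item[$(ECA_{5})$] $(a,b)\vdash_{\cR}f$ implies $(b,a)\vdash_{\cR}f$.
\end{description}
One puts $c^{\circ}_{\cR}(a)$ iff there are no nonzero $b,d$ with $a=b\cup d$ and $(b,d)\vdash_{\cR}a^{\star}$.
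An {\it embedding} is a Boolean embedding that preserves and reflects covering.
An embedding $h$ of $\cR$ in $RC(X)$ will be called {\it faithful} when, for all $a\in\cR$,
\begin{itemize}
\item $c^{\circ}_{\cR}(a)$ iff $c^{\circ}_{X}(h(a))$.
\end{itemize}
From now on $\cR$ is finite, and we identify it with the powerset of its set $V$ of atoms.
The two-element algebra embeds faithfully in $RC(X)$ for every nonempty connected $X$, so we assume throughout that $n=|V|\geq2$.

\subsection{Equivalence frames}\label{ss:frames}

Let $T$ be a family of nonempty subsets of $V$ containing the singletons.
For $a,b,d\subseteq V$, put
\begin{itemize}
\item $(a,b)\vdash_{T}d$ iff every member of $T$ that meets $a$ and $b$ meets $d$.
\end{itemize}
An {\it equivalence frame of type $2$} is a nonempty set $W$ with two equivalence relations $R_{1}$ and $R_{2}$.
For finite $W$, let $V$ be the set of $R_{1}$-classes.
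Let $T$ consist of the singletons and, for each $R_{2}$-class, the set of $R_{1}$-classes that it meets.
We say that the frame {\it presents} the algebra $(\mathcal{P}(V),\vdash_{T})$.
This is the subalgebra formed by the unions of $R_{1}$-classes in the extended contact algebra that~\cite{BI} associates with the frame.
Every $T$ arises in this way: take $W=\{(v,E):\ v\in E\in T\}$, with equality of the first and of the second coordinates.
By the proof of~\cite[Proposition~8]{BI}, every finite extended contact algebra is presented, up to isomorphism, by a finite frame.

A nonempty set $S\subseteq V$ is {\it admissible} for $\cR$ iff $S$ meets $d$ whenever $(a,b)\vdash_{\cR}d$ and $S$ meets $a$ and $b$.
If ${\vdash_{\cR}}={\vdash_{T}}$, then a nonempty $S$ is admissible iff
\begin{equation}\label{e:adm}
\mbox{for all $u,v\in S$ there is $E\in T$ with $u,v\in E\subseteq S$.}
\end{equation}
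Indeed, admissibility gives $(\{u\},\{v\})\not\vdash_{\cR}V\setminus S$, and the converse is immediate.
In particular, the members of $T$ are admissible.

\subsection{Divisions}

A {\it division} of a space $X$ is a family $(U_{v})_{v\in V}$ of pairwise disjoint, nonempty, connected open sets whose union is dense.
We use the following notation:
\begin{itemize}
\item $A_{v}=\Cl(U_{v})$,
\item $t(x)=\{v\in V:\ x\in A_{v}\}$ is the {\it type} of the point $x$,
\item $O_{S}=\{x\in X:\ t(x)\subseteq S\}=X\setminus\bigcup_{w\notin S}A_{w}$, for $S\subseteq V$.
\end{itemize}
The {\it pattern} of the division is the set of all types.
Types are nonempty, the points of $U_{v}$ have type $\{v\}$, and the sets $O_{S}$ are open.

\begin{proposition}\label{p:division}
A finite extended contact algebra $\cR$ has a faithful embedding in $RC(X)$ iff ${\vdash_{\cR}}={\vdash_{T}}$ for the pattern $T$ of some division of $X$.
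\end{proposition}
\begin{proof}
A division gives a Boolean embedding $h(a)=\bigcup_{v\in a}A_{v}$.
A point $x$ belongs to $h(a)$ iff $t(x)$ meets $a$, so $h$ is an embedding of $\cR$ iff ${\vdash_{\cR}}={\vdash_{T}}$.
In that case $h$ is faithful.
Indeed, $\Int(h(a))=O_{a}$, and the connected sets $U_{v}$ with $v\in a$ have dense union in $O_{a}$.
Hence $O_{a}$ is disconnected iff $a$ is the union of nonempty sets $b,d$ such that no type included in $a$ meets both.
The last condition says that $(b,d)\vdash_{T}a^{\star}$.

Conversely, let $h$ be faithful.
Atoms satisfy $c^{\circ}_{\cR}$ by $(ECA_{4})$.
Therefore the sets $U_{v}=\Int(h(\{v\}))$ form a division, and $h$ is the embedding that it gives.
\end{proof}

\section{Reliefs}\label{s:reliefs}

We give the sphere $\Sp^{2}$ its usual piecewise linear structure.
Let $Z_{1},\ldots,Z_{m}$ be polygonal closed discs with disjoint interiors that cover $\Sp^{2}$, no point lying in four of them.
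Each $M_{i}=Z_{1}\cup\cdots\cup Z_{i}$ is then a compact surface, possibly with boundary.
Put $M_{0}=\emptyset$.
The {\it foot} of $Z_{i}$ is $Z_{i}\cap M_{i-1}$, and $Z_{i}$ is
\begin{itemize}
\item a {\it pit} if its foot is empty,
\item a {\it slope} if its foot is one arc,
\item a {\it pass} if its foot consists of at least two disjoint arcs,
\item a {\it peak} if its foot is its whole boundary.
\end{itemize}
Pits, passes and peaks are called {\it critical.}
This is the dual form of the usual classification of the vertices of a triangulated surface under a height function~\cite{Banchoff}.

A {\it relief over $V$} is such a sequence together with a bijection between $V$ and its pits.
The {\it label} $\ell(Z_{i})$ is $\{v\}$ if $Z_{i}$ is the pit $v$.
Otherwise it is the union of the labels of the earlier discs that meet $Z_{i}$.
Labels are nonempty.
For $m\geq3$, the discs are the faces of a plane cubic multigraph with $2m-4$ vertices, so a relief is a finite combinatorial object.

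\begin{example}\label{ex:wada}
Take $n$ pits, then a pass meeting each of them along one arc, then a peak.
The labels are the singletons and $V$.
This is the pattern of $n$ lakes of Wada.
\end{example}

\begin{example}\label{ex:intervals}
Let $V=\{1,\ldots,n\}$.
Place the pits in a row and join consecutive ones by passes, whose labels are the intervals $[i,i+1]$.
On one side of the row, build a pyramid of slopes, the slope with label $[i,j]$ resting on an arc that runs from the disc $[i,j-1]$ to the disc $[i+1,j]$.
Finish with a peak.
The labels are all the intervals of $V$.
\end{example}

\section{From reliefs to divisions}\label{s:realize}

We first show that a relief can be turned into a division.
The labels of critical discs become types, and each slope may be made to contribute its label or not.

\begin{proposition}\label{p:realize}
Let $\cZ$ be a set of discs of a relief over $V$ that contains all critical discs.
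There are a division of $\Sp^{2}$ and a partition of $\Sp^{2}$ into nonempty sets $E_{Z}$, $Z\in\cZ$, such that all points of $E_{Z}$ have type $\ell(Z)$, and $E_{Z}$ is a single point when $Z$ is a peak.
\end{proposition}
\begin{proof}
By induction on $i$, we partition $\Int(M_{i})$ into nonempty sets $E_{Z}$, for $Z\in\cZ\cap\{Z_{1},\ldots,Z_{i}\}$.
For a peak, $E_{Z}$ is a point.
For the pit $v$, it is a connected open set $U_{v}$.
Computing types from the sets $U_{v}$ present at stage $i$, we require that
\begin{description}
\item[$(I_{1})$] every point of $E_{Z}$ has type $\ell(Z)$,
\item[$(I_{2})$] the type of $x\in\partial M_{i}$ is the union of the labels of those discs among $Z_{1},\ldots,Z_{i}$ that contain $x$.
\end{description}
At stage $m$ all types are nonempty, so the sets $U_{v}$ have dense union and we are done.

If $Z_{i}$ is the pit $v$, put $U_{v}=\Int(Z_{i})$.
Otherwise let $S=\ell(Z_{i})$.
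We shall define a continuous injection $g:\Int(M_{i-1})\to\Int(M_{i})$, replace each old $E_{Z}$ by $g(E_{Z})$, and take for $E_{Z_{i}}$ what remains of $\Int(M_{i})$.
By invariance of domain, $g$ is an open embedding, so it preserves the types of the old interior points.

{\it Suppose that $Z_{i}$ is a peak.}
By $(I_{2})$, the types on $\partial Z_{i}$ have union $S$.
Choose a closed collar $B$ of $\partial Z_{i}$ in $M_{i-1}$ so thin that all its types are included in $S$, and choose $x\in\Int(Z_{i})$.
Let $g$ be the identity outside $B$, and let it map $B\setminus\partial Z_{i}$ homeomorphically onto $(B\cup Z_{i})\setminus\{x\}$, fixing the other boundary circle.
The only new point is $x$, and its type is $S$.
Nothing changes near $\partial M_{i}$.

{\it Suppose that the foot of $Z_{i}$ consists of arcs $F_{1},\ldots,F_{r}$, with $r\geq1$.}
Let $S_{j}$ be the union of the labels of the earlier discs meeting $F_{j}$, so that $S=\bigcup_{j}S_{j}$.
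Choose disjoint polygonal discs $B_{j}\subseteq M_{i-1}$ with $B_{j}\cap\partial M_{i-1}=F_{j}$, so thin that their types are included in $S$.
The set $L_{j}=B_{j}\setminus F_{j}$ is homeomorphic to a closed half-plane, with boundary $\beta_{j}=\partial B_{j}\setminus F_{j}$.
An earlier disc that meets $F_{j}$ contains a subarc of it.
Hence, by $(I_{2})$, the set $U_{v}\cap L_{j}$ accumulates on $F_{j}$ for each $v\in S_{j}$.
Let $Y$ be the disc $Z_{i}\cup B_{1}\cup\cdots\cup B_{r}$.

\begin{claim}\label{c:wada}
There are disjoint sets $L'_{1},\ldots,L'_{r}\subseteq Y$ such that $L'_{j}$ is homeomorphic to a closed half-plane with boundary $\beta_{j}=L'_{j}\cap\partial Y$, and $K=Y\setminus\bigcup_{j}L'_{j}$ is included in every $\Cl(L'_{j})$.
They can be chosen so that $K$ meets $\Int(Y)$ iff $Z_{i}\in\cZ$.
\end{claim}

\begin{claim}\label{c:stir}
There are homeomorphisms $g_{j}:L_{j}\to L'_{j}$, fixing $\beta_{j}$ pointwise, such that $K\subseteq\Cl(g_{j}(U_{v}\cap L_{j}))$ for all $v\in S_{j}$.
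\end{claim}

Let $g$ be $g_{j}$ on $L_{j}$ and the identity elsewhere.
The remaining interior points are those of $K\cap\Int(Y)$.
By Claim~\ref{c:stir}, the new type of each $x\in K$ includes $S$.
It contains nothing else.
Indeed, for $w\notin S$, the old set $\Cl(U_{w})$ misses every $B_{j}$, so it misses $Y$ and is not moved.
This gives $(I_{1})$.
Finally, $\partial M_{i}\cap Y=\partial M_{i}\cap Z_{i}\subseteq K$, and nothing changes outside $Y$.
This gives $(I_{2})$.
\end{proof}

\section{From divisions to reliefs}\label{s:extract}

We now prove that the preceding construction produces every pattern.
No regularity is assumed of the boundaries of the sets $U_{v}$.

\begin{proposition}\label{p:extract}
Let $T$ be the pattern of a division $(U_{v})_{v\in V}$ of $\Sp^{2}$.
There is a relief over $V$ with at most $2n^{3}$ discs such that
\begin{itemize}
\item the label of every critical disc belongs to $T$,
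\item every member of $T$ is the label of a disc,
\item if exactly one point has type $S$, then exactly one critical disc has label $S$, and it is a peak.
\end{itemize}
\end{proposition}
\begin{proof}
We approximate the complement of each $A_{w}$ from inside by finitely many discs.
Homology will show that each cell of the resulting arrangement either has a very simple shape or contains a point of the expected type.
We then puncture the sphere at such points and pull the boundary curves tight, which produces the downhill paths.

Fix {\it base points} $p_{v}\in U_{v}$.
For a family $(C_{w})_{w\in V}$ of compact polyhedra in $\Sp^{2}$, put $\Omega_{S}=\bigcap_{w\notin S}C_{w}$, with $\Omega_{V}=\Sp^{2}$.
We call the family a {\it system} when
\begin{description}
\item[$(S_{1})$] $C_{w}\cap A_{w}=\emptyset$ and $\Sp^{2}\setminus C_{w}$ is connected,
\item[$(S_{2})$] if $A_{u}\cap A_{w}=\emptyset$, then $C_{u}\cup C_{w}=\Sp^{2}$,
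\item[$(S_{3})$] the base points lying in any one component of $O_{S}$ lie in one component of $\Omega_{S}$,
\item[$(S_{4})$] for each $S\in T$, the set $\Int(\Omega_{S})$ contains a point of type $S$.
\end{description}
Condition $(S_{1})$ gives $\Omega_{S}\subseteq O_{S}$.
The other conditions survive any enlargement of the sets $C_{w}$.
To {\it fill} a compact polyhedron $C$ disjoint from $A_{w}$ is to add to it all components of $\Sp^{2}\setminus C$ except the one that includes the connected set $A_{w}$.

Systems exist.
Take a compact polyhedron that misses $A_{w}$ and contains all points at distance at least $\delta$ from $A_{w}$, and fill it.
For small $\delta$, this gives $(S_{2})$.
It also gives $(S_{3})$ and $(S_{4})$, since these are witnessed by finitely many compact subsets of the sets $O_{S}$.

A system is {\it generic} when each $C_{w}$ is a compact surface and the boundary curves cross transversally, have no triple point and avoid the base points.

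\begin{claim}\label{c:generic}
Every system can be enlarged to a generic one in such a way that each new $\Omega_{S}$ deformation retracts onto the old one.
\end{claim}

\begin{lemma}\label{l:stray}
There is a generic system in which every component of every $\Omega_{S}$ contains a base point.
\end{lemma}
\begin{proof}
Call a component without base points {\it stray.}
Take a generic system, and let $J$ be a stray component of some $\Omega_{S}$, with $|S|$ as large as possible.
Since $J$ has nonempty interior, it meets some $U_{v}$, and $v\in S$.
Let $\alpha\subseteq U_{v}$ be a polygonal arc from $p_{v}$ to a point of $J$.
For $w\neq v$, let $C^{+}_{w}$ be the union of $C_{w}$ and the initial segment of $\alpha$ that ends at the last point of $\alpha$ in $C_{w}$.
Put $C^{+}_{v}=C_{v}$.
Filling the sets $C^{+}_{w}$ gives a system $(C'_{w})$, whose intersections we denote by $\Omega'_{S'}$.

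\begin{claim}\label{c:stray}
Every stray component of $\Omega'_{S'}$ includes a stray component of $\Omega_{S''}$ for some $S''\supseteq S'$.
\end{claim}

Thus there are still no stray components with $|S'|>|S|$.
For $|S'|=|S|$, each stray component of $\Omega'_{S'}$ includes one of $\Omega_{S'}$.
Moreover $\alpha\subseteq\Omega'_{S}$, so $J$ is now joined to $p_{v}$.
The total number of stray components with $|S'|=|S|$ has therefore decreased.
We apply Claim~\ref{c:generic} and repeat.
After finitely many steps no stray component remains.
\end{proof}

Fix such a system.
By $(S_{1})$, each $C_{w}$ is a disjoint union of discs.
Every component of $O_{S}$ contains a base point, because it is open and so meets some $U_{v}\subseteq O_{S}$.
By $(S_{3})$ and Lemma~\ref{l:stray}, the inclusion $\Omega_{S}\subseteq O_{S}$ is a bijection on components.
Taking $S=V\setminus\{w\}$, we see that each component of $\Sp^{2}\setminus A_{w}$ includes exactly one disc of $C_{w}$.

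A {\it cell} is a component of the complement of all the curves $\partial C_{w}$.
For a cell $Z$, put $\lambda(Z)=\{w:\ Z\cap C_{w}=\emptyset\}$.
The cells around a point of the curves have distinct values of $\lambda$.
Hence $\Cl(Z)$ is a compact surface, and distinct cells with the same value of $\lambda$ have disjoint closures.
An edge of $Z$ lying on $\partial C_{w}$ has {\it index} $w$.
It is {\it lower} for $Z$ if $w\in\lambda(Z)$ and {\it upper} otherwise.
(A curve without crossings counts as one edge.)
Let $\partial^{-}Z$ be the union of the closed lower edges.
We call $Z$ {\it plain} if either
\begin{itemize}
\item $\Cl(Z)$ is a disc and $\partial^{-}Z$ is an arc, or
\item $\Cl(Z)$ is an annulus and $\partial^{-}Z$ is one of its boundary circles.
\end{itemize}

\begin{lemma}\label{l:homology}
Every cell $Z$ that is not plain contains a point of type $\lambda(Z)$.
If $x$ is the only point of its type, then $x$ lies in a cell that is a disc with only lower edges.
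\end{lemma}
\begin{proof}
We use homology with coefficients in $\mathbb{Z}/2$.
We first check that $\Omega_{S}\subseteq O_{S}$ induces an isomorphism in homology.
This is trivial for $S=\emptyset$ and $S=V$.
In the other cases, degree $0$ has just been treated, and both sides vanish in degrees at least $2$.
By Alexander duality, degree $1$ amounts to showing that
\[
\bigcup_{w\notin S}A_{w}\ \subseteq\ \bigcup_{w\notin S}(\Sp^{2}\setminus C_{w})
\]
is a bijection on components.
This holds because the sets in both unions are connected and, by $(S_{2})$, have the same intersection graph.

Put $\Omega_{<S}=\bigcup_{u\in S}\Omega_{S\setminus\{u\}}$, and define $O_{<S}$ likewise.
Note that $O_{S}\setminus O_{<S}$ is the set of points of type $S$.
We have $\Omega_{S'}\cap\Omega_{S''}=\Omega_{S'\cap S''}$ and $O_{S'}\cap O_{S''}=O_{S'\cap S''}$.
By Mayer--Vietoris, the five lemma and induction on the number of sets, every union of sets $\Omega_{S'}$ maps isomorphically in homology to the corresponding union of sets $O_{S'}$.
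Excision and the five lemma now show that inclusion induces isomorphisms
\begin{equation}\label{e:homology}
\bigoplus_{\lambda(Z)=S}H_{*}(\Cl(Z),\partial^{-}Z)\ \cong\ H_{*}(\Omega_{S},\Omega_{<S})\ \cong\ H_{*}(O_{S},O_{<S}).
\end{equation}

Suppose that $\lambda(Z)=S$ and that $Z$ has no point of type $S$.
Any relative cycle of $(\Cl(Z),\partial^{-}Z)$ can be pushed off the upper edges into $Z\cup\partial^{-}Z$, which is included in $O_{<S}$.
So the summand of $Z$ in~(\ref{e:homology}) maps to zero, and therefore is zero.
Thus $\partial^{-}Z$ has the homology of the connected planar surface $\Cl(Z)$.
It is then an arc or a circle, and $Z$ is plain.

If $x$ is the only point of type $S$, the last group in~(\ref{e:homology}) is $\mathbb{Z}/2$, concentrated in degree $2$.
The unique nonzero summand belongs to a cell $Z$ containing $x$.
As $H_{2}(\Cl(Z),\partial^{-}Z)\neq0$, all edges of $Z$ are lower.
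As $H_{1}(\Cl(Z),\partial^{-}Z)=0$, it has only one boundary circle.
\end{proof}

We choose a finite set $P$ of {\it marked points,} consisting of
\begin{itemize}
\item the base points,
\item a point of type $\lambda(Z)$ in each cell $Z$ that is not plain,
\item a point of type $S$ in $\Int(\Omega_{S})$ for each $S\in T$.
\end{itemize}
Every $x\in P$ lies in a cell $Z$ with $\lambda(Z)=t(x)$.
A cell is {\it marked} if it meets $P$, so unmarked cells are plain.
Put $\Sigma=\Sp^{2}\setminus P$.
Each curve has base points on both sides, so it is not contractible in $\Sigma$.

We use the following theorem of de Graaf and Schrijver~\cite{dGS}.
A finite family of closed curves in general position on a triangulable surface can be made minimally crossing by Reidemeister moves, none of which increases the number of crossings.
Here minimally crossing means that each curve and each pair of curves has the least number of crossings allowed by its free homotopy classes.

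Apply this theorem in $\Sigma$.
Our curves are simple, and curves of the same index are disjoint.
So every move removes an unmarked two-sided disc cell or flips an unmarked triangular cell, and these two properties of the curves persist.
Each move is an isotopy of a single $C_{w}$, supported away from $P$.
Cells, $\lambda$ and plainness keep their meaning for the moved sets.

\begin{claim}\label{c:moves}
After each move, all unmarked cells are still plain.
A marked cell that is a disc with only lower edges remains such a disc.
\end{claim}

Let $D_{w}$ be the final position of $C_{w}$.
It is the image of $C_{w}$ under an isotopy, depending on $w$, that fixes a neighborhood of $P$.
It need no longer be disjoint from $A_{w}$.
By minimality, no two of the final curves form a bigon in $\Sigma$.
From now on, cells are those of the family $(D_{w})$.
A marked point $x$ still lies in a cell $Z$ with $\lambda(Z)=t(x)$.

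\begin{lemma}\label{l:descent}
Let $x\in P$ and $v\in t(x)$.
There is a path from $x$ to $p_{v}$, transverse to the curves and avoiding their crossings, that leaves each cell through a lower edge.
\end{lemma}
\begin{proof}
Choose $y,q\in U_{v}\setminus P$ so close to $x$ and $p_{v}$, respectively, that they lie in the same cells as these points and are fixed by all the isotopies.
Join $y$ to $q$ by a path $\gamma$ in the connected open set $U_{v}\setminus P$.

For each $w$ separately, $\gamma$ is homotopic in $\Sigma$, with fixed ends, to a path crossing $\partial C_{w}$ at most once.
For $w=v$, it misses $C_{w}$.
For $w\neq v$, it lies in a component $G$ of $\Sp^{2}\setminus A_{w}$.
As $A_{w}$ is connected, $G$ is an open disc.
It includes exactly one disc $C$ of $C_{w}$, and $q\in\Int(C)$.
The half-open annulus $G\setminus\Int(C)$ has no marked point, because a marked point outside $C_{w}$ belongs to $A_{w}$.
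Retracting this annulus onto $\partial C$, we deform $\gamma$ into a path that enters $C$ at most once and then stays inside.
Applying the isotopy of $C_{w}$, we obtain the same assertion for $\partial D_{w}$.

It remains to achieve this for all $w$ at once.
In the universal cover of $\Sigma$, which is a plane, the final curves lift to a locally finite family of properly embedded lines.
Since there are no bigons, any two of these lines meet at most once~\cite[Lemma~1.8]{FM}.
Lift $\gamma$.
By the previous paragraph, at most one line of each index separates the ends of the lift.

Among the paths in general position between these ends, take one with the fewest crossings.
It crosses no line $L$ twice.
Otherwise, replace its portion between two successive crossings with $L$ by a path running alongside $L$ without crossing it.
A line that meets this segment of $L$ separates its ends, so it also met the replaced portion.
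The number of crossings would thus decrease.

Our path therefore crosses only separating lines, once each.
Its projection crosses each $\partial D_{w}$ at most once.
Along it, $\lambda$ starts at $t(x)$, which contains $v$, and ends at $\{v\}$.
Hence every crossing removes an element from $\lambda$.
\end{proof}

A cell without lower edges is not plain, so it is marked.
By Lemma~\ref{l:descent}, it contains a base point.
In particular, no cell has $\lambda=\emptyset$.
It follows that the cells without lower edges are exactly the $n$ cells containing base points.

\begin{lemma}\label{l:count}
For $u\neq w$, the sets $\partial D_{u}$ and $\partial D_{w}$ cross at most $4n-6$ times.
\end{lemma}
\begin{proof}
Let $\xi$ be the number of crossings.
Call the components of the complement of $\partial D_{u}\cup\partial D_{w}$ {\it faces.}
By Euler's formula, their Euler characteristics add up to $\xi+2$, so at least $\xi+2$ faces are discs.
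We count three kinds of faces.
\begin{itemize}
\item In a face included in $D_{u}\cap D_{w}$, a cell with minimal $\lambda$ has no lower edge.
So the face contains a base point, and there are at most $n-2$ such faces.
\item The faces outside $D_{u}\cup D_{w}$ are the components of the intersection of the connected open sets $\Sp^{2}\setminus D_{u}$ and $\Sp^{2}\setminus D_{w}$.
By Mayer--Vietoris, their number is at most $1+\dim H_{1}(\Sp^{2}\setminus(D_{u}\cap D_{w}))$.
By Alexander duality and the first item, this is at most $n-1$.
\item The remaining faces have $2\xi$ corners in all.
If one of them contains a marked point, it contains $p_{u}$ or $p_{w}$, by Lemma~\ref{l:descent}.
A disc face without marked points has at least four corners, since its number of corners is even, no curve is contractible in $\Sigma$, and there are no bigons.
So at most $2+\xi/2$ of these faces are discs.
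\end{itemize}
Altogether $\xi+2\leq(n-2)+(n-1)+2+\xi/2$, that is, $\xi\leq4n-6$.
\end{proof}

We can now build the relief.
Around a crossing, $\lambda$ takes the values $S$, $S\cup\{u\}$, $S\cup\{u,w\}$ and $S\cup\{w\}$.
Replace the crossing by a short edge between the first and the third of these cells.
Now no point lies in four closed cells.
Two closed cells that meet share an edge, and one of their values of $\lambda$ strictly includes the other.
Order the cells by increasing $|\lambda|$.
A plain cell still meets the earlier cells in an arc if it is a disc, and in one boundary circle if it is an annulus.

From each closed cell with $r$ boundary circles, cut $r-1$ thin strips so as to leave a disc, its {\it main disc.}
Choose all strips disjoint, with their ends inside edges.
The main discs of adjacent cells then still meet.
List the cells in the chosen order, each as its main disc followed by its strips.
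The pits are the main discs of the cells containing base points, so this is a relief over $V$.

By induction along the list, every disc cut from a cell $Z$ has a label included in $\lambda(Z)$.
If $Z$ contains $x\in P$, Lemma~\ref{l:descent} shows that the label of its main disc includes $t(x)=\lambda(Z)$.
So all discs cut from $Z$ have label $t(x)$.
In particular, every member of $T$ is a label.
An unmarked cell is plain, and yields one slope if it is a disc and two slopes if it is an annulus.
Thus all critical discs come from marked cells, and their labels are in $T$.
If $x$ is the only point of type $S$, then its cell is the only marked cell with $\lambda=S$.
By Lemma~\ref{l:homology} and Claim~\ref{c:moves}, this cell yields a single disc, which is a peak.

Finally, let $N$ be the total number of crossings and $c$ the number of components of the union of the curves.
There are $N+c+1$ cells and $c-1$ strips.
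Lemma~\ref{l:count} gives $N\leq n(n-1)(2n-3)$.
Each $D_{w}$ has at most $n-1$ discs, so $c\leq n(n-1)$.
The relief therefore has $N+2c\leq2n^{3}$ discs, and Proposition~\ref{p:extract} is proved.
\end{proof}

\section{Representation in the plane}\label{s:plane}

Propositions~\ref{p:realize} and~\ref{p:extract} together describe all patterns on the sphere.

\begin{proposition}\label{p:patterns}
Let $|V|=n\geq2$.
A family $T$ of subsets of $V$ is the pattern of a division of $\Sp^{2}$ iff there is a relief over $V$ with
\[
\{\ell(Z):\ Z\mbox{ is a critical disc}\}\ \subseteq\ T\ \subseteq\ \{\ell(Z):\ Z\mbox{ is a disc}\}.
\]
In that case there is such a relief with at most $2n^{3}$ discs.
\end{proposition}

We can now answer our question.

\begin{proposition}\label{p:plane}
Let $\cR$ be a finite extended contact algebra whose set $V$ of atoms has $n\geq2$ elements.
The following conditions are equivalent:
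\begin{enumerate}
\item $\cR$ has a faithful embedding in $RC(\R^{2})$.
\item There is a relief over $V$ such that
\begin{description}
\item[$(P_{1})$] every critical disc, with the possible exception of one peak, has an admissible label,
\item[$(P_{2})$] whenever $(a,b)\not\vdash_{\cR}d$, some admissible label meets $a$ and $b$ and misses $d$.
\end{description}
\item There is such a relief with at most $2n^{3}$ discs.
\end{enumerate}
The same equivalence holds for $\Sp^{2}$ in place of $\R^{2}$, with no exception allowed in $(P_{1})$.
\end{proposition}
\begin{proof}
$(1\Rightarrow3)$
By Proposition~\ref{p:division}, ${\vdash_{\cR}}={\vdash_{T}}$ for the pattern $T$ of a division of $\R^{2}=\Sp^{2}\setminus\{\infty\}$.
The same sets form a division of $\Sp^{2}$, with pattern $T\cup\{t(\infty)\}$.
Apply Proposition~\ref{p:extract} to it.
The members of $T$ are admissible labels, which gives $(P_{2})$.
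A critical label outside $T$ is the type of $\infty$ and of no other point.
It then belongs to just one critical disc, a peak.
This gives $(P_{1})$.

$(3\Rightarrow2)$ is trivial.

$(2\Rightarrow1)$
Apply Proposition~\ref{p:realize} to the set of discs that are critical or have an admissible label.
If some peak $Z$ has an inadmissible label, delete the point $E_{Z}$.
Otherwise delete any point of some $U_{v}$.
We obtain a division of the plane whose pattern $T$ is the set of admissible labels.
Admissibility gives ${\vdash_{\cR}}\subseteq{\vdash_{T}}$, and $(P_{2})$ gives the reverse inclusion.
Proposition~\ref{p:division} applies.

For the sphere, argue in the same way without adding or deleting a point.
\end{proof}

\begin{example}\label{ex:wild}
Let $T$ be the family of intervals of $\{1,\ldots,n\}$.
The relief of Example~\ref{ex:intervals} shows that $(\mathcal{P}(V),\vdash_{T})$ embeds faithfully in $RC(\R^{2})$.
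By~(\ref{e:adm}), the only admissible subset of $[i,j]$ containing $i$ and $j$ is $[i,j]$ itself.
So all $n(n+1)/2$ intervals are types in every representation, and labels in every relief satisfying $(P_{2})$.
By Euler's formula, a division into $n$ polygonal regions has only $O(n)$ types.
For large $n$, this algebra therefore has no faithful representation by polygons.
\end{example}

\begin{proposition}\label{p:np}
The problem of deciding whether the algebra presented by a given finite equivalence frame of type $2$ has a faithful embedding in $RC(\R^{2})$ is in NP.
On a Boolean algebra with $n$ atoms, at most $2^{O(n^{3}\log n)}$ extended contact relations admit such an embedding.
\end{proposition}
\begin{proof}
Compute $V$ and $T$ from the frame.
Guess a relief with at most $2n^{3}$ discs, as a plane multigraph with ordered faces and named pits.
Its labels and its critical discs can be computed in polynomial time.
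Admissibility, and hence $(P_{1})$, is tested with~(\ref{e:adm}).
By the definition of $\vdash_{T}$, condition $(P_{2})$ holds iff for all $E\in T$ and $u,v\in E$ some admissible label $S$ satisfies $u,v\in S\subseteq E$.
This can also be tested in polynomial time.

A representable relation is determined by such a relief together with its set of admissibly labeled discs.
These data can be written with $O(n^{3}\log n)$ bits.
\end{proof}

\section{Representation in higher dimensions}\label{s:higher}

For comparison, we treat $\R^{k}$ with $k\geq3$.
Here the construction is supplied by a theorem of Walsh~\cite{Walsh}, of which we need the following case.
If $k\geq3$ and $Q$ is a simply connected compact polyhedron, then there is a continuous open surjection $\Sp^{k}\to Q$ with connected fibers.
(Simply connected spaces are understood to be connected.)

Let $\cA$ be the set of admissible sets of $\cR$, ordered by inclusion.
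Let $\Delta(\cR)$ be the simplicial complex whose simplices are the chains of $\cA$.

\begin{proposition}\label{p:higher}
Let $k\geq3$.
A finite extended contact algebra $\cR$ has a faithful embedding in $RC(\R^{k})$ iff $\Delta(\cR)$ is simply connected.
For algebras presented by finite equivalence frames of type $2$, this property is undecidable.
\end{proposition}
\begin{proof}
Suppose that a division of $\R^{k}$ represents $\cR$.
Give $\cA$ the topology whose open sets are the down-sets, and let $\cA_{S}$ be the set of admissible subsets of $S\in\cA$.
Each $\cA_{S}$ is open and contractible.
The type map $t:\R^{k}\to\cA$ is continuous, with $t^{-1}(\cA_{S})=O_{S}$.
For $S\in\cA$, the set $O_{S}$ is nonempty and connected: by~(\ref{e:adm}), it meets $A_{u}\cap A_{v}$ for all $u,v\in S$.
The image of $t$ is connected and meets every $\cA_{S}$, so $\cA$ is connected.

Lift $t$ to the universal cover of $\cA$.
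The lift sends $O_{S}$ into a single sheet over $\cA_{S}$.
If $S'\subseteq S$, the sheet selected for $S'$ lies in the one selected for $S$, since $O_{S'}\subseteq O_{S}$.
These sheets therefore define a continuous section, and $\cA$ is simply connected.
A finite $T_{0}$ space is weakly homotopy equivalent to its complex of chains~\cite{McCord}, so $\Delta(\cR)$ is simply connected.

Conversely, let $g:\Sp^{k}\to\Delta(\cR)$ be given by Walsh's theorem.
The minimal elements of $\cA$ are the singletons.
Their open stars are disjoint and connected, and have dense union.
Let $U_{v}$ be the preimage of the open star of $\{v\}$.
It is connected because $g$ is a closed surjection with connected fibers.
Since $g$ is open, $\Cl(U_{v})$ is the preimage of the closed star.
An interior point of a simplex $S_{0}\subset\cdots\subset S_{r}$ lies in the closed star of $\{v\}$ iff $v\in S_{0}$.
Hence $(U_{v})$ is a division with pattern $\cA$.
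Deleting a point of some $U_{v}$ gives a division of $\R^{k}$ with the same pattern.
By Subsection~\ref{ss:frames}, ${\vdash_{\cR}}={\vdash_{T}}$ for some $T\subseteq\cA$, whence ${\vdash_{\cR}}={\vdash_{\cA}}$.
Proposition~\ref{p:division} applies.

Finally, let $Q$ be a finite connected simplicial complex with at least two vertices, and let $Q'$ be its barycentric subdivision.
Let $V$ be the vertex set of $Q'$, and let $T$ consist of its vertices and edges.
By~(\ref{e:adm}), the admissible sets of $(\mathcal{P}(V),\vdash_{T})$ are the cliques of $Q'$, which are its simplices.
So the associated complex is homeomorphic to $Q$.
Simple connectedness of finite complexes is undecidable, because triviality of finitely presented groups is~\cite{Adian,Rabin}.
\end{proof}

\begin{example}
Let $n\geq4$.
Let $T$ consist of the singletons, $V$, and any family of subsets of size $\lfloor n/2\rfloor$.
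By~(\ref{e:adm}), distinct families give distinct relations $\vdash_{T}$.
In each case $V$ is admissible, so the associated complex is a cone.
Thus at least $2^{\binom{n}{\lfloor n/2\rfloor}}$ relations are faithfully representable in $\R^{3}$, against $2^{O(n^{3}\log n)}$ in the plane.
\end{example}

\section{Conclusion}

For finite extended contact algebras, faithful representability is governed by a relief of polynomial size in the plane and by a fundamental group in higher dimensions.
Three questions remain open.

The first concerns complexity.
Is the problem of Proposition~\ref{p:np} NP-complete, or can it be solved in polynomial time?

The second concerns size.
The number of discs needed in Proposition~\ref{p:plane} is at most cubic in $n$, and Example~\ref{ex:wild} shows that it can be quadratic.
What is the correct exponent?

The third concerns other spaces and algebras.
We used repeatedly that the complementary components of a continuum in the sphere are discs.
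Does Proposition~\ref{p:patterns} hold on every closed surface, with a bound depending on the genus?
Which countable extended contact algebras embed faithfully in $RC(\R^{2})$?

\section*{Annex}

{\bf Proof of Claim~\ref{c:wada}.}
Suppose $r=1$.
If $Z_{i}\notin\cZ$, take $L'_{1}=\beta_{1}\cup\Int(Y)$.
If $Z_{i}\in\cZ$, remove from this set a short slit issuing from a point of $\partial Y\setminus\Cl(\beta_{1})$.

Suppose $r\geq2$, so that $Z_{i}\in\cZ$.
We follow the construction of the lakes of Wada~\cite{Yoneyama}.
Start with disjoint polygonal discs $G_{j}\subseteq Y$ such that $G_{j}\cap\partial Y=\Cl(\beta_{j})$.
The closure $G$ of the rest of $Y$ is a disc.
To extend $G_{j}$, add to it a polygonal disc included in $G$ that meets $\partial G$ exactly in the arc $G_{j}\cap G$.
This leaves a configuration of the same form.
The added disc can be chosen to pass within any prescribed distance of every point of $G$.
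Extend $G_{1},\ldots,G_{r}$ in turn, infinitely often, with distances tending to $0$.

Let $L'_{j}$ be the union of the successive $G_{j}$, without the two ends of $\beta_{j}$.
It consists of a sequence of strips glued along their boundary lines, so it is a closed half-plane.
A point of $K$ belongs to $G$ at every stage, hence to every $\Cl(L'_{j})$.
Finally, the disjoint nonempty open sets $L'_{j}\setminus\beta_{j}$ cannot cover the connected set $\Int(Y)$.

\medskip\noindent
{\bf Proof of Claim~\ref{c:stir}.}
Identify $L_{j}$ and $L'_{j}$ with the closed upper half-plane by homeomorphisms that agree on $\beta_{j}$.
Enumerate the pairs $(v,O)$, where $v\in S_{j}$ and $O$ is a member of a fixed countable base of $Y$ that meets $K$.
Both $U_{v}\cap L_{j}$ and $O\cap L'_{j}$ become unbounded open subsets of the half-plane, since they accumulate at points outside $L_{j}$ and $L'_{j}$, respectively.

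At step $s$, take a half-disc about the origin, of radius at least $s$, that includes all earlier supports.
Outside it, choose an interior point of the half-plane in each of the two sets of the current pair.
Move the first point to the second by a homeomorphism whose support is compact and misses both the half-disc and the boundary line.
The supports are disjoint and locally finite, so these homeomorphisms combine into one, $g_{j}$.
For each pair, $g_{j}(U_{v}\cap L_{j})$ meets $O$, as required.

\medskip\noindent
{\bf Proof of Claim~\ref{c:generic}.}
Triangulate $\Sp^{2}$ with all the $C_{w}$ as subcomplexes, and subdivide barycentrically.
Let $f_{w}$ be linear on each new simplex, with value $1$ at the vertices in $C_{w}$ and $0$ at the others.
Replace $C_{w}=\{f_{w}=1\}$ by $\{f_{w}\geq1-\varepsilon_{w}\}$.
Here the numbers $\varepsilon_{w}\in(0,1)$ are distinct, and small enough for the new set to miss $A_{w}$.

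In a new triangle, let $s_{0},s_{1},s_{2}$ be the barycentric coordinates belonging to the old vertex, edge and triangle.
Each $f_{w}$ is one of the functions $0$, $s_{0}$, $s_{0}+s_{1}$ and $1$.
Hence the new sets are surfaces whose boundaries cross transversally, without triple points.
They contain the old sets in their interiors, so the boundaries avoid the base points.
The complement $\{f_{w}<1-\varepsilon_{w}\}$ is homeomorphic to $\{f_{w}<1\}$, and so is connected.

On the new $\Omega_{S}$, scale to zero the coordinates of the vertices outside the old $\Omega_{S}$, and renormalize.
This does not decrease any $f_{w}$ with $w\notin S$, and it is the required deformation retraction.

\medskip\noindent
{\bf Proof of Claim~\ref{c:stray}.}
For each $w$, the part of $\alpha$ outside $C^{+}_{w}$ is connected, so filling adds all of it or none of it.
Thus $\alpha\cap C'_{w}$ is an initial segment of $\alpha$, possibly empty.
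A component of $\Omega'_{S'}$ that meets $\alpha$ therefore contains $p_{v}$.

Let $J'$ be a stray component of $\Omega'_{S'}$, so that $J'\cap\alpha=\emptyset$.
Choose $y\in J'$ for which $I=\{w\notin S':\ y\in C_{w}\}$ is maximal, and put $S''=V\setminus I$.
For $w\in S''\setminus S'$, the point $y$ lies in a component $G_{w}$ of $\Sp^{2}\setminus C^{+}_{w}$ with $\Cl(G_{w})\subseteq C'_{w}$.

Consider a path in $\Omega_{S''}$ starting at $y$, and suppose that it leaves some $G_{w}$.
Up to and including the first point $y'$ at which this happens, the path lies in $\Omega'_{S'}$.
So $y'\in J'$, and $y'\in C^{+}_{w}\setminus\alpha\subseteq C_{w}$ for some $w\in S''\setminus S'$.
Since also $y'\in\Omega_{S''}$, this contradicts the maximality of $I$.
Hence the component of $y$ in $\Omega_{S''}$ lies in every $G_{w}$, and thus in $J'$.
It is stray because $J'$ is.

\medskip\noindent
{\bf Proof of Claim~\ref{c:moves}.}
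For a given cell, each index has a {\it kind,} lower or upper.
Crossing an edge reverses the kind of its index and of no other.
Call a corner a {\it switch} if it joins a lower edge to an upper edge.
A disc cell is plain iff it has exactly two switches.

Consider the flip of a triangle with indices $u,v,w$.
The triangle is unmarked, hence plain, so these indices are not all of the same kind for it.
All three kinds are reversed for the new triangle, which is therefore plain too.
The cell across the edge of index $u$ has consecutive edges of indices $v,u,w$, and it loses the middle one.
For this cell, $u$ has the same kind as $v$ or as $w$.
So the pair $(\Cl(Z),\partial^{-}Z)$ of this cell is unchanged up to homeomorphism.
The same holds for the other two cells that lose an edge.
Applying the argument to the new triangle, it also holds for the three cells that gain one.

Consider the removal of a two-sided cell with indices $u,w$.
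This cell is plain, so $u$ and $w$ have different kinds for it.
For the two cells across its edges, $u$ and $w$ have the same kind, and their pairs $(\Cl(Z),\partial^{-}Z)$ are unchanged up to homeomorphism.
The two corners opposite its own corners are switches.
The move joins them by a band with one lower and one upper edge, and these two switches disappear.
If the resulting cell is unmarked, then the cells being joined were plain, and they were discs since they had switches.
If they were distinct, the result is a disc with two switches.
If they were the same cell, the result is an annulus without switches whose boundary circles each contain one edge of the band.
In both cases it is plain.

In either move, a cell without switches keeps its pair $(\Cl(Z),\partial^{-}Z)$ up to homeomorphism.
This proves the second assertion.

\begin{thebibliography}{99}
\bibitem{Adian}
S.~I. Adian. Algorithmic unsolvability of problems of recognition of certain properties of groups. {\it Doklady Akademii Nauk SSSR} 103 (1955) 533--535.
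\bibitem{BI}
P.~Balbiani and T.~Ivanova. Representation theorems for extended contact algebras based on equivalence relations. arXiv:1901.10367 (2019), whose numbering we follow. Journal version: Relational representation theorems for extended contact algebras. {\it Studia Logica} 109 (2021) 701--723.
\bibitem{Banchoff}
T.~Banchoff. Critical points and curvature for embedded polyhedral surfaces. {\it American Mathematical Monthly} 77 (1970) 475--485.
\bibitem{CGP}
Z.-Z. Chen, M.~Grigni and C.~Papadimitriou. Map graphs. {\it Journal of the ACM} 49 (2002) 127--138.
\bibitem{DV}
G.~Dimov and D.~Vakarelov. Contact algebras and region-based theory of space: a proximity approach I. {\it Fundamenta Informaticae} 74 (2006) 209--249.
\bibitem{DW}
I.~D\"untsch and M.~Winter. A representation theorem for Boolean contact algebras. {\it Theoretical Computer Science} 347 (2005) 498--512.
\bibitem{FM}
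B.~Farb and D.~Margalit. {\it A Primer on Mapping Class Groups.} Princeton University Press (2012).
\bibitem{dGS}
M.~de Graaf and A.~Schrijver. Making curves minimally crossing by Reidemeister moves. {\it Journal of Combinatorial Theory, Series B} 70 (1997) 134--156.
\bibitem{GMZ}
R.~Gruszczy\'nski, P.~Mench\'on and W.~Zuluaga. Extended contact algebras: algebraic analysis and duality theory. arXiv:2511.21396 (2025).
\bibitem{Ivanova}
T.~Ivanova. Extended contact algebras and internal connectedness. {\it Studia Logica} 108 (2020) 239--254.
\bibitem{KNPZ}
R.~Kontchakov, Y.~Nenov, I.~Pratt-Hartmann and M.~Zakharyaschev. Topological logics with connectedness over Euclidean spaces. {\it ACM Transactions on Computational Logic} 14 (2013). arXiv:1110.4034.
\bibitem{McCord}
M.~McCord. Singular homology groups and homotopy groups of finite topological spaces. {\it Duke Mathematical Journal} 33 (1966) 465--474.
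\bibitem{Rabin}
M.~Rabin. Recursive unsolvability of group theoretic problems. {\it Annals of Mathematics} 67 (1958) 172--194.
\bibitem{SSS}
M.~Schaefer, E.~Sedgwick and D.~\v{S}tefankovi\v{c}. Recognizing string graphs in NP. {\it Journal of Computer and System Sciences} 67 (2003) 365--380.
\bibitem{Walsh}
J.~Walsh. Monotone and open mappings on manifolds I. {\it Transactions of the American Mathematical Society} 209 (1975) 419--432.
\bibitem{Yoneyama}
K.~Yoneyama. Theory of continuous set of points. {\it T\^ohoku Mathematical Journal} 12 (1917) 43--158.
\end{thebibliography}
\end{document}
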